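# When constant interventions are optimal against endemic infections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions against an infectious disease are usually adjusted as prevalence changes. Pugliese Carratelli, Cheng, Parag and Lestas [1] argued, mainly from computations for well-mixed populations, that one constant level does better when costs are proportional to the number of cases. Here we determine exactly when this holds for endemic infections in structured populations. We study the long-run average cost in large-population multigroup models with importation, where each group has its own time scale, intervention level and per-case costs. For infections made up of latent, infectious and temporarily immune periods with phase-type durations, a constant policy is optimal on every such network if and only if there is no latent period, there is no immune period, and the renewal density of the infectious period is non-increasing. The Markovian SIS model passes this test, while every infectious period less variable than the exponential fails it. In a single deterministic SIRS population without importation, feedback can beat all constant policies by an unbounded factor. For the exact Markovian SIS process on any finite contact network, we also prove that some optimal policy never tightens the control of a case when others become infected.

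---

Isolating and supporting cases costs more when there are more cases. The price of such an intervention grows together with its benefit, so it is unclear whether it should be tightened as prevalence rises. Pugliese Carratelli et al. [1] examined this question for well-mixed stochastic epidemics with running cost $c_1+c_2iz(u)+c_3i$, where $i$ counts cases and $u$ is the intervention level. They proved for the SIS model (called SI there) that the optimal level is non-increasing in $i$, and observed the same numerically for SIR and SEIR. They concluded that constant policies suffice, and proposed this as a general limit on epidemic control.

For an infection that persists, the question is whether any schedule or feedback law costs less in the long run than the best steady state. Structure creates many opportunities: groups can be driven out of phase, and each stage of infection introduces a lag. The resulting control problem is non-convex and has arbitrary dimension.

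Work on networks has largely optimised static allocations or linearised dynamics [2,3]. Nonlinear dynamic problems have been analysed for two regions [4] or treated by model predictive control [5]. When depletion of susceptibles is neglected, per-case costs lead to linear positive systems with explicit Bellman solutions [6]. In that regime, but for a population-wide utility, Sheffield [7] showed that latency favours alternating policies. The general theory of periodic control offers local frequency tests [8] and dissipativity conditions [9], the latter requiring a storage function for each system. We know of no published global criterion for nonlinear epidemic networks.

Here we show that constant control is optimal on all networks precisely when a single uncontrolled cohort satisfies one inequality. We then decide that inequality for the usual courses of infection.

> **Epidemic models box 1**
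>
> **Natural history.** A newly infected person enters one of finitely many stages according to a probability row vector $\alpha$. The person moves between stages with sub-generator $Q$ and eventually becomes susceptible again. Every stage is reachable. The column vector $\iota\ne0$ is the indicator of the infectious stages. We call $(\alpha,Q,\iota)$ the *natural history*.
>
> Let $f$ be the density of the time from infection to renewed susceptibility, scaled to have mean 1, and let $\rho\in(0,1]$ be the mean time spent infectious. The *renewal density* is $m=f+f*f+\cdots$. A cohort exposed to a force of infection $\lambda(t)$ has stage fractions $y$, susceptible fraction $s$ and prevalence $x$ given by
> $$\dot y=\lambda s\,\alpha+yQ,\qquad s=1-y\mathbf 1,\qquad x=y\iota. \tag{1}$$
> For constant $\lambda$ the equilibrium prevalence is $F(\lambda)=\rho\lambda/(1+\lambda)$.
>
> **Networks.** A network has $n$ groups and intervention levels $\mathcal U=\{0,\dots,L\}$. Group $j$ obeys (1) with the right side of the differential equation multiplied by a speed $\gamma_j>0$, and with
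> $$\lambda_j=\theta_j+\sum_k\beta_{jk}(p_k)\,x_k. \tag{2}$$
> Here $\theta_j>0$ represents importation, and $\beta_{jk}(u)\ge0$ is non-increasing in $u$. The control $p_k(t)$ is the distribution of levels among the infectious members of group $k$. Functions of $u$ are extended linearly to distributions. With arbitrary per-case costs $c_k(u)\ge0$, the cost up to time $T$ is
> $$J_T=\int_0^T\sum_kc_k(p_k(t))\,x_k(t)\,dt. \tag{3}$$
> All measurable controls are allowed, including those generated by feedback.
>
> **Constant policies.** A constant policy $u\in\mathcal U^n$ keeps group $k$ at level $u_k$ forever. It has a unique equilibrium prevalence vector $x(u)$ (Section 2.1). Put
> $$g(u)=\sum_kc_k(u_k)x_k(u),\qquad g^*=\min_u g(u).$$
>
> **Finite populations.** In the corresponding Markov jump process each group has at least $N$ members. A susceptible in group $j$ is infected at rate $\gamma_j\lambda_j$ and then progresses with rates $\gamma_jQ$. Equations (2) and (3) are evaluated at the empirical fractions. The controller may assign levels to individual cases using the entire history. Its long-run cost is $\liminf_T\mathbb E J_T/T$.

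## 1 Results

A bounded measurable periodic force $\lambda\ge0$ produces a unique periodic solution of (1). Write $\langle\cdot\rangle$ for the mean over a period. We say that the natural history satisfies the *cohort inequality* if, for every such force,
$$\big\langle\min\{F(\lambda),a\}\big\rangle\le\big\langle\min\{x,a\}\big\rangle\qquad\text{for all }a\in[0,1]. \tag{4}$$
The left side describes a cohort that adjusts instantly to the force of infection. Thus (4) says that the lag of the real cohort never reduces its mean capped prevalence. The condition involves no network, costs or controls.

**Theorem 1.** *Fix any natural history.*

*(a) Suppose (4) holds. On every network and from every initial state,*
$$\lim_{T\to\infty}\frac1T\inf_pJ_T=g^*,$$
*and any constant policy minimising $g$ has long-run cost $g^*$. In the Markov jump process, the optimal long-run cost and the long-run cost of this constant policy both tend to $g^*$ as $N\to\infty$.*

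*(b) Suppose (4) fails. There is a network of three groups on which a periodic policy has strictly lower long-run cost than every constant policy, from every initial state. This also holds in the Markov jump process for all large $N$.*

Call a natural history *phased* if it consists of an infectious period, possibly preceded by a latent period and possibly followed by an immune period. A period that is present is passed through by every case and may contain any number of stages. This class includes the SIS, SEIS, SIRS and SEIRS models with arbitrary phase-type durations.

**Theorem 2.** *A phased natural history satisfies (4) if and only if it has no latent period, it has no immune period, and its renewal density $m$ is non-increasing.*

An exponential infectious period has $m\equiv1$. The limit proposed in [1] therefore holds, in the long-run large-population sense, for the Markovian SIS model with any contact structure and any per-case costs. It also holds for infectious periods with decreasing hazard rate, such as mixtures of exponentials, because these have concave renewal functions [10].

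The exponential law lies on the boundary of this class. If $v$ is the variance of $f$, the renewal theorem gives $\int_0^\infty(m-1)\,dt=(v-1)/2$. Since $m\to1$, every infectious period with coefficient of variation below 1 fails the test. Splitting the infectious period into two equal exponential stages is enough, as is adding an arbitrarily short latent or immune period.

The optimal constant level in Theorem 1(a) may differ between groups. Theorem 1(b) asserts that a gain exists on some network, not on every network. Permanent immunity and population-wide intervention costs lie outside both statements.

### 1.1 Finding the best constant policy

There are $(L+1)^n$ constant policies, but the proof of Theorem 1 gives an efficient search. Let $\theta=\min_j\theta_j$ and $\Lambda=\max_j\big(\theta_j+\sum_k\beta_{jk}(0)\big)$.

**Proposition 3.** *For rational data and $\varepsilon\in(0,1)$, a constant policy with $g(u)\le(1+\varepsilon)g^*$ can be found in time polynomial in the input length, $1/\varepsilon$, $\Lambda$ and $1/F(\theta)$.*

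Under (4), this policy is within a factor $1+\varepsilon$ of the long-run optimum over all controls.

### 1.2 Waning immunity

The gain from varying interventions can be large even in one well-mixed population. Consider the deterministic SIRS model without importation,
$$\frac{di}{dt}=(\mathcal R(p)s-1)\,i,\qquad \frac{dr}{dt}=i-\omega r,\qquad s=1-i-r, \tag{5}$$
with cost rate $c(p)i$. Let $\mathcal R_-=\min_u\mathcal R(u)$ and $c_-=\min_uc(u)>0$. Assume that $\mathcal R_->1$ and that some cheapest level has reproduction number $\mathcal R_+>\mathcal R_-$.

**Theorem 4.** *Fix an initial state with $s,i>0$. Every constant policy has long-run cost at least*
$$\frac{\omega}{1+\omega}\,\min_u\,c(u)\Big(1-\frac1{\mathcal R(u)}\Big).$$
*As $\omega\to0$, the optimal long-run cost is*
$$\omega\,c_-\Big(1-\frac1{\mathcal R_-}\Big)+O\big(\omega^2\log(1/\omega)\big).$$
*The rule that uses $\mathcal R_-$ when $i<\omega^2$, and the cheapest level $\mathcal R_+$ otherwise, achieves this expansion.*

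Feedback thus obtains the prevalence of the strictest level at the per-case price of the cheapest. For two levels with $(\mathcal R,c)=(2,1)$ and $(1+\varepsilon,1/\varepsilon)$, where $\varepsilon<1$, the gain exceeds a factor $1/(2\varepsilon)$ once $\omega$ is small. The rule produces very deep troughs, so extinction and importation would matter in a finite population.

### 1.3 The direction of optimal feedback

In a small population feedback may help even for Markovian SIS. Its direction can still be determined on any contact network.

Consider $n$ individuals, with infected set $A$. Under level $u$, a case $k$ infects $j$ at a rate $\beta_{jk}(u)$ that is non-increasing in $u$. It recovers at a rate $\gamma_k(u)>0$ that is non-decreasing in $u$, and costs $c_k(u)\ge0$ per unit time. Importation infects $j$ at rate $\theta_j\ge0$. A further cost $c_0\ge0$ accrues while $A\neq\emptyset$. Costs are discounted at rate $\delta>0$, and $\delta=0$ is allowed if there is no importation.

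**Theorem 5.** *Let $u_k^*(A)$ be the strictest optimal level for case $k$ in state $A$. If $k\in A\subseteq B$, then $u_k^*(B)\le u_k^*(A)$.*

This extends the monotonicity theorem of [1] from a well-mixed population to arbitrary networks with individually chosen levels.

## 2 Methods

This section contains complete proofs. Theory box 1 outlines the main argument.

> **Theory box 1**
>
> Sampling a long trajectory at a random time gives a law for the prevalence and control of each group. The cohort inequality shows that these laws satisfy a relaxed form of the equilibrium equations.
>
> The central step is that this relaxation is exact. From two independent copies of a relaxed solution we construct an "intersection" and a "union" whose combined cost is no larger. The intersection uses the stricter of the two sampled levels. A strictest optimal solution therefore has no randomness in its levels, and so yields a constant policy.
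>
> The construction draws on lattice programming [11], exact local relaxations in discrete optimisation [12] and Harris's couplings of additive processes [13]. The link between positive response kernels and monotone renewal densities belongs to the theory of completely positive kernels [14]. The sinusoidal perturbation in Section 2.4 follows the idea of [8].

### 2.1 Cohorts and equilibria

Suppose that $0\le\lambda\le\Lambda$. The vector $(s,y)$ is the law of a time-inhomogeneous Markov chain. From any state, the chain can reach susceptibility within one time unit and then avoid infection for the rest of that unit. This has probability at least some $\kappa>0$, depending only on $Q$ and $\Lambda$.

Hence $s(t)\ge\kappa$ for $t\ge1$, and the evolution contracts vectors of total mass zero by a factor $1-\kappa$ per unit time in $\ell^1$. For solutions driven by $\lambda,\lambda'\in[0,\Lambda]$, variation of constants gives
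$$|y(t)-y'(t)|\le Ce^{-ct}+C\int_0^te^{-c(t-\tau)}|\lambda(\tau)-\lambda'(\tau)|\,d\tau, \tag{6}$$
with $c,C>0$ independent of the initial states. In particular, a periodic force has a unique periodic response. This response attracts all solutions and, for a fixed period, depends continuously on the force in $L^1$.

For a constant $b>0$, let $y^b$ be the equilibrium of (1) and put $Q_b=Q-b\mathbf 1\alpha$. By (6), $e^{Q_bt}$ decays exponentially. Subtracting the equilibrium equation from (1) gives the exact identity
$$y(t)-y^b=(y(0)-y^b)e^{Q_bt}+\int_0^t[(\lambda-b)s](t-\tau)\,\alpha e^{Q_b\tau}\,d\tau. \tag{7}$$
For a periodic response, the first term is dropped and the integral extends to infinity. Define the response kernel $R_b(t)=\alpha e^{Q_bt}\iota$.

**Lemma 6.** *If (4) holds, then $R_b\ge0$ for every $b>0$.*

*Proof.* Taking $a=F(b)$ in (4) shows that a periodic force $\lambda\ge b$ has response $x\ge F(b)$ at all times.

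If $R_b$ is negative somewhere, choose $0<\eta<t_0$ such that it is negative on $[t_0-\eta,t_0]$. Take $\lambda=b+\mathbf 1_{[0,\eta]}$, repeated with period $T>t_0$. By (7),
$$x(t_0)-F(b)\le\kappa\int_{t_0-\eta}^{t_0}R_b(\tau)\,d\tau+o(1)\qquad(T\to\infty).$$
The right side is eventually negative, a contradiction. ∎

For a constant policy $u$, set $\Phi_j(x)=F\big(\theta_j+\sum_k\beta_{jk}(u_k)x_k\big)$. This continuous map of $[0,1]^n$ has a fixed point. For vectors in $[0,1]^n$,
$$x\le\Phi(x)\ \text{ and }\ \Phi(\xi)\le\xi\quad\Longrightarrow\quad x\le\xi. \tag{8}$$
Indeed, $\xi$ is strictly positive. If $q=\max_jx_j/\xi_j>1$, then $x_j\le\Phi_j(q\xi)<q\Phi_j(\xi)\le q\xi_j$ for every $j$, which contradicts the choice of $q$. In particular, the fixed point $x(u)$ is unique.

### 2.2 An exact relaxation

A *label* is a pair $\ell=(x,p)$, with $x\in[0,1]$ and $p$ a distribution on $\mathcal U$. Equation (2) defines $\lambda_j$ as a function of a vector of labels $(\ell_1,\dots,\ell_n)$.

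A family $\mu=(\mu_1,\dots,\mu_n)$ of laws on labels is *admissible* if, for each $j$, there is a coupling $\Gamma_j$ of $\mu_1,\dots,\mu_n$ such that
$$\int\min\{F(\lambda_j),a\}\,d\Gamma_j\le\int\min\{x,a\}\,d\mu_j\qquad\text{for all }a\in[0,1]. \tag{9}$$
Its cost is $G(\mu)=\sum_j\int c_j(p)x\,d\mu_j$.

We use the following form of Strassen's theorem [15]. Bounded real random variables satisfy $\mathbb E\min\{V,a\}\le\mathbb E\min\{X,a\}$ for all $a$ if and only if they can be coupled so that $\mathbb E[V\mid X]\le X$.

**Proposition 7.** *The minimum of $G$ over admissible families is $g^*$.*

*Proof.* The point masses at $(x_j(u),\delta_{u_j})$ are admissible and have cost $g(u)$, so the minimum is at most $g^*$. The admissible set is weakly compact, because the label space is compact and (9) is a closed condition on the laws and their couplings. Among the minimisers of $G$, choose $\mu$ to maximise the mean strictness
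$$S(\mu)=\sum_j\int\sum_uu\,p(u)\,d\mu_j.$$

*Step 1: conditional form.* Apply Strassen's theorem to (9). Extend the resulting coupling by drawing $\ell$ conditionally on its coordinate $x$ and, independently, the label vector conditionally on the value of $F(\lambda_j)$. This gives a kernel $K_j$ from labels to label vectors with $\mu_jK_j=\Gamma_j$ and
$$\int F(\lambda_j)\,dK_j(\ell,\cdot)\le x\qquad\text{for }\mu_j\text{-almost every }\ell=(x,p). \tag{10}$$

Draw $\ell,\ell'$ independently from $\mu_j$. Then draw vectors $(\ell_k)_k$ and $(\ell'_k)_k$ independently from $K_j(\ell,\cdot)$ and $K_j(\ell',\cdot)$. Denote their forces by $\lambda_j$ and $\lambda'_j$, and write $\mathbb E_j$ for expectation conditional on $(\ell,\ell')$. Each pair $(\ell_k,\ell_k')$ has law $\mu_k\otimes\mu_k$. Functions defined almost everywhere can therefore be substituted into the formulas below.

*Step 2: the intersection.* Let $p\vee p'$ and $p\wedge p'$ be the laws of the maximum and minimum of independent levels with laws $p$ and $p'$. These two laws sum to $p+p'$. We seek functions $z_j(\ell,\ell')$ satisfying
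$$z_j=\mathbb E_jF(\lambda_j^\cap),\qquad \lambda_j^\cap=\theta_j+\sum_k\beta_{jk}(p_k\vee p_k')\,z_k(\ell_k,\ell_k'). \tag{11}$$

Suppose that $0\le z_k\le\min\{x_k,x_k'\}$ for all $k$. Since $\beta_{jk}$ is non-increasing,
$$\lambda_j^\cap\le\min\{\lambda_j,\lambda_j'\}. \tag{12}$$
By (10), $\mathbb E_jF(\lambda_j^\cap)$ is then at most $\min\{x,x'\}$. It is also non-decreasing in $z$. Iteration from zero therefore converges monotonically to a solution of (11) with $0\le z_j\le\min\{x,x'\}$.

Let $\mu_j^\cap$ be the law of $(z_j,p\vee p')$. The labels obtained in this way from the pairs $(\ell_k,\ell'_k)$ form a coupling of the $\mu_k^\cap$. Equation (11) and conditional Jensen's inequality show that $\mu^\cap$ is admissible.

*Step 3: the union.* Put $w=x+x'-z_j$ and define a distribution $q$ by
$$wq=xp+x'p'-z_j(p\vee p')=(x-z_j)p+(x'-z_j)p'+z_j(p\wedge p'). \tag{13}$$
The last expression is non-negative and has mass $w$. If $w=0$, take $q=p$. Let $\mu_j^\cup$ be the law of $(\min\{w,1\},q)$.

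By (13), the force produced by the union labels of the pairs $(\ell_k,\ell'_k)$ satisfies $\lambda_j^\cup\le\lambda_j+\lambda_j'-\lambda_j^\cap$. Since $F$ is increasing and concave, (12) gives
$$F(\lambda_j^\cup)\le F(\lambda_j)+F(\lambda_j')-F(\lambda_j^\cap).$$
Using (10), (11) and $F\le1$, we obtain $\mathbb E_jF(\lambda_j^\cup)\le\min\{w,1\}$. Thus $\mu^\cup$ is admissible too.

*Step 4: the levels are deterministic.* Costs are non-negative and linear in $xp$, so (13) gives
$$G(\mu^\cap)+G(\mu^\cup)\le2G(\mu).$$
Hence $\mu^\cap$ is also a minimiser. Let $U_j,U_j'$ be independent levels with law $\int p\,d\mu_j$. By the choice of $\mu$,
$$0\ge S(\mu^\cap)-S(\mu)=\tfrac12\sum_j\mathbb E|U_j-U_j'|.$$
So for each $j$ there is a level $u_j$ with $p=\delta_{u_j}$ almost surely under $\mu_j$.

Let $\xi_j$ be the essential infimum of $x$ under $\mu_j$. Equation (10) implies $\Phi(\xi)\le\xi$ for the policy $u$. By (8), $\xi\ge x(u)$. Therefore $G(\mu)\ge g(u)\ge g^*$. ∎

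### 2.3 Proof of Theorem 1

**The lower bound in (a).** Take any controlled trajectory on $[0,T]$ and extend each $\lambda_j$ periodically. Apply (4) in the time scale of group $j$. By (6), the periodic response differs from $x_j(t)$ by at most $Ce^{-c\gamma_jt}$. Hence
$$\frac1T\int_0^T\big[\min\{F(\lambda_j),a\}-\min\{x_j,a\}\big]dt\le\frac{C'}T, \tag{14}$$
where $C'$ depends only on the model.

Now take any sequence of trajectories whose horizons tend to infinity. Sample the vector $(x_k(t),p_k(t))_k$ at a uniform time. Along a subsequence its law converges weakly to some $\Gamma$. By (14), the marginals of $\Gamma$ are admissible, with $\Gamma_j=\Gamma$. Their cost is the limit of $J_T/T$ along that subsequence. Proposition 7 gives
$$\liminf_{T\to\infty}\frac1T\inf_{y(0),\,p}J_T\ge g^*. \tag{15}$$

**The upper bound in (a).** Fix a constant policy $u$, and put
$$\bar x_j=\limsup_{t\to\infty}\ \sup_{y(0)}x_j(t),\qquad b=\theta_j+\sum_k\beta_{jk}(u_k)\bar x_k.$$
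The positive part of $\lambda_j-b$ tends to zero uniformly in the initial state. Lemma 6 and (7) give $\bar x_j\le F(b)$. Thus $\bar x\le\Phi(\bar x)$, and (8) gives $\bar x\le x(u)$. Consequently
$$\limsup_{T\to\infty}\frac1T\sup_{y(0)}J_T\le g(u). \tag{16}$$
Together with (15), this proves the deterministic part of (a).

**The network in (b).** By (6), a violation of (4) survives approximation by a positive periodic step function $\lambda(t)$. Let its values be $b_0>\dots>b_L>0$, where necessarily $L\ge1$. Let $x(t)$ be its periodic response, with
$$\Delta=\langle\min\{F(\lambda),a\}\rangle-\langle\min\{x,a\}\rangle>0.$$
For a large number $M$, define a chain $1\to2\to3$ with $\gamma_1=\gamma_2=1$ and the following data. All other transmission coefficients are zero.

| Group | Importation | Transmission to next group | Per-case cost |
|---|---|---|---|
| 1 | $1$ | $(b_u-b_L)/F(1)$ | $(1-\min\{F(b_u),a\})/F(1)$ |
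| 2 | $b_L$ | $M\,\mathbf 1_{u=0}$ | $\mathbf 1_{u\ge1}$ |
| 3 | $1/M$ | none | $a/\rho$ |

Applying (6) to the groups in turn shows that every constant or periodic policy has a limiting response, approached uniformly over initial states. In this limit $x_1=F(1)$, so level $u$ in group 1 exposes group 2 to the force $b_u$.

Under a constant policy, group 1 costs $1-\min\{x_2,a\}$, where $x_2=F(b_{u_1})$. If $u_2\ge1$, group 2 costs $x_2$. If $u_2=0$, group 3 costs at least $a-1/(Mx_2)$. Every constant policy therefore costs at least
$$1-\frac1{MF(b_L)}.$$

Now let group 1 generate the force $\lambda(t)$. Let group 2 use level 1 when $x(t)\le a$ and level 0 otherwise. This is a periodic schedule. Comparing group 3, through (6), with the equilibrium for the frozen force $\lambda_3(t)$ gives
$$|x_3(t)-F(\lambda_3(t))|\le C\int_0^\infty e^{-c\tau}\,|\lambda_3(t-\tau/\gamma_3)-\lambda_3(t)|\,d\tau.$$
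For fixed $M$, the mean of the right side tends to zero as $\gamma_3\to\infty$, by continuity of translation in $L^1$. Moreover, $(a/\rho)F(\lambda_3)$ is always at most $a$, and is at most $1/M$ when group 2 uses level 1. The long-run cost is thus at most
$$1-\langle\min\{F(\lambda),a\}\rangle+\langle\min\{x,a\}\rangle+\frac1M+o(1)=1-\Delta+\frac1M+o(1).$$
Taking $M$ large and then $\gamma_3$ large proves the deterministic part of (b).

**Finite populations.** We use the standard fluid-limit argument [16]. On a time block of length $T$, the empirical fractions satisfy the integral form of the network equations plus a martingale. Bounded per-person rates and Doob's inequality bound the expected squared supremum of this martingale by $CT/N$, under any policy.

Compare the process with the deterministic solution that has the same state at the start of the block and the same realised control. By Gronwall's inequality, the expected difference between their block costs is at most $C_TN^{-1/2}$.

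Sum over blocks, then let $N\to\infty$, and finally let $T\to\infty$. The bounds (15) and (16), and the convergence in (b), are uniform over initial states. They therefore transfer to the jump process. ∎

### 2.4 Proof of Theorem 2

Hats denote Laplace transforms. With $d=-Q\mathbf 1$, we have $f(t)=\alpha e^{Qt}d$ and $m(t)=\alpha e^{(Q+d\alpha)t}d$. The generator $Q+d\alpha$ is irreducible, so $m-1$ and $m'$ decay exponentially. For $\operatorname{Re}\zeta\ge0$, define
$$W(\zeta)=\frac1{\alpha(\zeta-Q)^{-1}\mathbf 1}=\frac{\zeta}{1-\hat f(\zeta)}=\zeta+m(0)+\widehat{m'}(\zeta), \tag{17}$$
with $W(0)=1$. The rank-one resolvent formula gives
$$\alpha(\zeta-Q_b)^{-1}\mathbf 1=\frac1{b+W(\zeta)}. \tag{18}$$

**A latent or immune period violates (4).** Take $\lambda=b+\varepsilon\cos\nu t$ and put $s_0=1/(1+b)$. Multiplying (7) by $\mathbf 1$ and using (18) gives
$$s=s_0-\varepsilon s_0\operatorname{Re}\frac{e^{\mathrm i\nu t}}{b+W(\mathrm i\nu)}+O(\varepsilon^2).$$
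Averaging (1) gives $\langle x\rangle/\rho=1-\langle s\rangle=\langle\lambda s\rangle$. In particular, $\langle s\rangle=s_0(1-\varepsilon\langle s\cos\nu t\rangle)$. Also $\langle1/(1+\lambda)\rangle=s_0+\varepsilon^2s_0^3/2+O(\varepsilon^3)$. Combining these identities,
$$\langle F(\lambda)\rangle-\langle x\rangle=\frac{\rho\varepsilon^2s_0^2}{2}\left[\operatorname{Re}\frac1{b+W(\mathrm i\nu)}-\frac1{b+1}\right]+O(\varepsilon^3). \tag{19}$$

If a latent or immune period is present, every case visits at least two stages, so $f(0)=0$. Then $\hat f(\mathrm i\nu)=O(\nu^{-2})$, and $\operatorname{Re}W(\mathrm i\nu)\to0$ as $\nu\to\infty$. Fix $\nu$ with $\operatorname{Re}W(\mathrm i\nu)<1$. The bracket in (19) equals
$$\frac{1-\operatorname{Re}W(\mathrm i\nu)}{b^2}+O(b^{-3}),$$
which is positive for large $b$. For small $\varepsilon$, this violates (4) with $a=1$.

It remains to treat $\iota=\mathbf 1$, for which $\rho=1$ and $s=1-x$.

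**Inequality (4) forces $m$ to be non-increasing.** By Lemma 6, $b^2tR_b(t)\,dt$ is a positive measure. By (18), its Laplace transform is $b^2W'/(b+W)^2$, which tends to $W'$ on $(0,\infty)$ as $b\to\infty$.

A finite pointwise limit on $(0,\infty)$ of Laplace transforms of positive measures is again such a transform [17, XIII.1]. By (17), $W'$ is the transform of $\delta_0-tm'(t)\,dt$. Uniqueness of Laplace transforms gives $m'\le0$.

**A non-increasing $m$ implies (4).** For a periodic response, (1) shows that the Fourier coefficient of $\lambda(1-x)$ at frequency $\nu$ is $W(\mathrm i\nu)$ times that of $x$. Since $m(0)+\int_0^\infty m'=1$, equation (17) gives, almost everywhere,
$$q(t):=\lambda(1-x)-x=\dot x(t)+\int_0^\infty[x(t)-x(t-\tau)]\,(-m'(\tau))\,d\tau. \tag{20}$$
The identity $(1-x)(1+\lambda)=1+q$ implies
$$F(\lambda)-x=\frac q{1+\lambda}=(1-x)q-\frac{q^2}{1+\lambda}\le(1-x)q.$$
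Set $\psi(x)=(1-x)\mathbf 1_{x<a}$. Considering $x<a$ and $x\ge a$ separately gives
$$\min\{F(\lambda),a\}-\min\{x,a\}\le\psi(x)q. \tag{21}$$

The function $\psi$ is non-increasing on $[0,1]$, so its primitive $\Psi$ is concave. Hence
$$\psi(x(t))\,[x(t)-x(t-\tau)]\le\Psi(x(t))-\Psi(x(t-\tau)).$$
The right side has mean zero, as does $\psi(x)\dot x=\frac d{dt}\Psi(x)$. Since $-m'\ge0$, equation (20) yields $\langle\psi(x)q\rangle\le0$. Averaging (21) proves (4). ∎

### 2.5 Proof of Proposition 3

Put $\sigma=\varepsilon/(4n)$. Let $\eta$ be the largest reciprocal of an integer with $\eta\le\sigma F(\theta)/(\Lambda+n)$. Restrict the relaxation to labels $(x,\delta_u)$ with $x\in\eta\mathbb Z\cap[0,1]$. Round each term $\beta_{jk}(u)x$ in (2) up to a multiple of $\eta$. These changes only strengthen admissibility, so the new minimum is at least $g^*$ by Proposition 7.

The restricted problem is a linear program of polynomial size. Represent each coupling $\Gamma_j$ by a unit flow through $n+1$ layers of vertices that record the rounded partial sums in (2). An arc into layer $k$ carries a label, and the total flow on such arcs with label $\ell$ must equal $\mu_k(\ell)$. Every coupling gives such a flow, and decomposing a flow into paths gives a coupling. The last layer determines the law of the rounded force. Both sides of (9) are piecewise linear in $a$, so it suffices to impose (9) at the endpoints and the polynomially many breakpoints.

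Let $u$ be optimal, with equilibrium prevalences $x_j$ and forces $\lambda_j$. Round $(1+\sigma)x_j$ up to the grid and cap it at 1. The resulting rounded force is at most
$$(1+\sigma)\lambda_j-\sigma\theta_j+\eta(\Lambda+n)\le(1+\sigma)\lambda_j.$$
Since $F((1+\sigma)\lambda_j)\le\min\{1,(1+\sigma)x_j\}$, these labels are feasible. Since $x_j\ge F(\theta)$, their cost is at most $(1+2\sigma)g^*$.

Finally, fix the levels one group at a time, always choosing the restriction with the smallest linear-program value. Each restriction is another network of the same kind. Each step increases the true optimum by a factor of at most $1+2\sigma$, and $(1+2\sigma)^n\le1+\varepsilon$. ∎

### 2.6 Proof of Theorem 4

Here brackets denote time averages along any sequence of horizons tending to infinity on which they converge. The equation for $r$ gives
$$\langle i\rangle=\frac{\omega}{1+\omega}\,(1-\langle s\rangle). \tag{22}$$
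Since $\log i$ is bounded above, $\langle\mathcal Rs\rangle\le1$. This proves the stated bound for constant policies. It also shows that every policy costs at least $\frac\omega{1+\omega}c_-(1-1/\mathcal R_-)$.

Under the threshold rule, call a maximal interval with $i\ge\omega^2$ an *outbreak*, and call the other intervals *quiet*. For small $\omega$ the process starts in an outbreak. Every later outbreak starts with $s\ge1/\mathcal R_->1/\mathcal R_+$, and every quiet interval starts with $s\le1/\mathcal R_+<1/\mathcal R_-$. Thus trajectories cross the threshold and the rule is well defined. Constants below do not depend on $\omega$.

*Outbreaks are short.* Put $\sigma=1/\mathcal R_+$ and $E=i+s-\sigma-\sigma\log(s/\sigma)$. During an outbreak,
$$\dot E=\omega r(1-\sigma/s).$$
At the start of each outbreak, $E$ lies in a fixed compact subset of $(0,\infty)$. While $E$ is bounded, $s$ is bounded away from zero and $|\dot E|\le C\omega$. There is therefore a fixed $e_0>0$ such that $E\ge2e_0$ during the first $\omega^{-1/2}$ time units of an outbreak.

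In that window, $s=\sigma$ implies $i\ge2e_0$ and $\dot s=-i+\omega r<0$. So $s$ crosses $\sigma$ at most once, and $i$ has at most two monotone stretches. When $i\le e_0$, the bound on $E$ keeps $s$ away from $\sigma$, so $|\frac d{dt}\log i|$ is bounded below. The time spent with $\omega^2\le i\le e_0$ is therefore $O(\log(1/\omega))$. The equation for $r$ gives $\int i\,dt\le2$ over the window, so the time with $i>e_0$ is at most $2/e_0$. For small $\omega$, the outbreak thus ends within the window and lasts $O(\log(1/\omega))$.

*Quiet intervals are long.* During a quiet interval $s$ must rise from at most $1/\mathcal R_+$ to at least $1/\mathcal R_-$. Since $\dot s\le\omega$, this takes at least $(1/\mathcal R_--1/\mathcal R_+)/\omega$. Outbreaks therefore occupy a fraction $O(\omega\log(1/\omega))$ of time.

At time $t$ into a quiet interval, $r\le e^{-\omega t}+\omega$. Hence $i$ is increasing after time $C/\omega$. Since $\frac d{dt}\log i\ge-1$, it follows that $\log i$ is bounded below for each fixed $\omega$. Thus $\langle\mathcal Rs\rangle=1$, and
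$$\langle s\rangle\ge1/\mathcal R_--O(\omega\log(1/\omega)).$$
The cost of the rule is at most $c_-\langle i\rangle+\omega^2\max_uc(u)$. Equation (22) gives the matching upper bound. ∎

### 2.7 Proof of Theorem 5

As in [1], we use uniformisation and value iteration. Choose a large rate $\nu$. For $k\in A$, let $A^u$ be the random set that equals $A\setminus\{k\}$ with probability $\gamma_k(u)/\nu$, equals $A\cup\{j\}$ with probability $\beta_{jk}(u)/\nu$, and equals $A$ otherwise.

Realise all these sets with one uniform random variable. Reserve a separate interval for each event, and let the event occur on an initial segment of the required length. Define
$$H_k(A,u)=c_k(u)/\nu+\mathbb EV(A^u).$$
Put $\mathcal T_kV(A)=\min_uH_k(A,u)$ if $k\in A$, and $\mathcal T_kV(A)=V(A)$ otherwise. For importation put
$$\mathcal T_0V(A)=V(A)+\sum_j\frac{\theta_j}{\nu}\,[V(A\cup\{j\})-V(A)].$$
The Bellman equation is
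$$V=\frac{c_0\mathbf 1_{A\ne\emptyset}+\nu\sum_{k=0}^n\mathcal T_kV}{\delta+(n+1)\nu}. \tag{23}$$
Iteration from zero converges to the optimal value, and the optimal levels are the minimisers of $H_k$ [18]. When $\delta=0$, this uses the fact that every policy reaches $\emptyset$ in finite expected time.

Suppose that $V$ is non-decreasing and submodular, meaning $V(A\cup B)+V(A\cap B)\le V(A)+V(B)$. Both $\mathbf 1_{A\neq\emptyset}$ and $\mathcal T_0V$ have these properties. We check them for $\mathcal T_kV$.

For monotonicity, let $A\subseteq B$ with $k\in B$. If $k\in A$, then $A^u\subseteq B^u$. If $k\notin A$, then $A\subseteq B^u$ and $c_k(u)\ge0$. The case $k\notin B$ is immediate.

For submodularity, first let $k\in A\cap B$. Checking each event gives
$$(A\cup B)^{\min\{u,v\}}=A^u\cup B^v,\qquad (A\cap B)^{\max\{u,v\}}\subseteq A^u\cap B^v.$$
Therefore
$$H_k(A\cup B,\min\{u,v\})+H_k(A\cap B,\max\{u,v\})\le H_k(A,u)+H_k(B,v). \tag{24}$$
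If $k\in A\setminus B$, then $(A\cup B)^u=A^u\cup B$ and $A\cap B\subseteq A^u\cap B$. Hence
$$H_k(A\cup B,u)+V(A\cap B)\le H_k(A,u)+V(B).$$
Minimising over levels proves submodularity in both cases. The remaining cases are symmetric or immediate.

The optimal value is thus non-decreasing and submodular, and satisfies (24). Take $k\in A\subseteq B$, with $u=u_k^*(A)$ and $v=u_k^*(B)$. Since $v$ is optimal at $B$, inequality (24) shows that $\max\{u,v\}$ is optimal at $A$. As $u$ is the strictest optimal level there, $v\le u$. ∎
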